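# Estimating Dose-Response Curves from Recourse Data with Several Success Windows: Sharp Limits

Claude

*Autonomous unpublished manuscript*

## Abstract

A recourse explanation tells a unit whose treatment failed the cheapest dose that would have succeeded. Marchese et al. (2026) showed that such data identify a dose-response curve without overlap when each unit succeeds on a single interval of doses, and they sketched an extension to several intervals. We determine what is possible with two or more intervals. We assume faithful recourse, unconfounded assignment with a known dose density $q$, and interval endpoints of intensity at most $L$.

First, the sketched extension fails: the curve is not identified inside a hole in the dose support. Second, if recourse names the nearest successful dose and $q$ is continuous and positive at $t_0$, the minimax mean squared error at $t_0$ is asymptotically $L\log n/(\pi q(t_0)n)$. Third, if the relative cost of raising and lowering the dose is unrecorded and may vary with the unit, by however small a fixed factor, this error becomes of order $(n\log n)^{-2/3}$. Outcomes alone already give $n^{-2/3}$, and for Hölder curves of order above one even the logarithmic gain disappears. We obtain matching bounds throughout the transition between these regimes, including when $q$ vanishes polynomially at $t_0$.

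## 1 Introduction

**Recourse data can stand in for overlap.** Suppose each unit succeeds above a personal threshold, or inside a single window of doses. A recourse then reveals a boundary of the unit's success region, with a probability that depends only on that boundary and on the dose distribution. Marchese et al. [1] invert this selection with Lynden–Bell weights [2, 3]. Their pseudo-outcomes recover the curve even at doses that nobody receives.

**Success regions need not be connected.** A customer may accept morning and evening deliveries, and a machine may run well on either side of a resonant speed. Appendix B.2 of [1] considers finite unions of windows. It states that inverting each boundary separately still identifies the curve, provided the number of boundaries is known, each recourse is labelled with its boundary, and all boundaries lie in the treatment domain.

**Between two windows, an explanation involves a choice.** A unit that fails between two windows is told either to lower or to raise its dose. Whether one boundary is revealed therefore depends on the position of the other and on the cost function. Short gaps are rarely sampled, and changing which boundaries are paired into gaps can leave the data almost unchanged. We show that these two effects determine the statistical value of recourse.

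**Contributions.** Under the assumptions of Section 2, we prove the following.

*Loss of identification.* Two windows defeat recourse positivity, even under the three additional conditions of [1] (Proposition 1).

*An exactly optimal pseudo-outcome.* For nearest-dose recourse under overlap, a winding-number formula attains the minimax risk, including its constant. It needs neither labels nor the number of windows (Theorem 1).

*The price of unrecorded costs.* We find the minimax rate jointly in the degree of overlap and the variation in costs (Theorem 2). For curves smoother than Lipschitz, any fixed amount of cost variation removes the whole gain in rate (Theorem 3).

**Table 1: Mean squared error at $t_0$.** The middle rows are minimax results proved here. The outer rows are the benchmarks of Section 2.

| Setting | $q(t_0)>0$ | $q(t)\asymp\lvert t-t_0\rvert^\beta,\ \beta>0$ | Hole around $t_0$ |
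|---|---|---|---|
| One window, any costs | $O(1/n)$ | $O(1/n)$ | $O(1/n)$ |
| Several windows, nearest dose | $\sim \dfrac{L\log n}{\pi q(t_0)n}$ | $\asymp n^{-\frac{2}{2+\beta}}$ | not identified |
| Several windows, varying unrecorded costs | $\asymp(n\log n)^{-\frac23}$ | $\asymp n^{-\frac{2}{3+\beta}}(\log n)^{-\frac{2+2\beta}{3+\beta}}$ | not identified |
| Outcomes only | $O(n^{-\frac23})$ | $O(n^{-\frac{2}{3+\beta}})$ | not identified |

## 2 Recourse with Several Windows: Problem Formulation

We work at one covariate level and suppress it. The treatment domain $\mathcal T$ is a compact interval, and the target dose $t_0$ is interior. After translating and rescaling, $t_0=0$ and $\mathcal T$ has length one. The ratio $L/q(t_0)$ is unaffected by this change.

**Success regions.** Each unit has a success region $R\subseteq\mathcal T$, a possibly empty union of at most $k$ disjoint closed intervals of positive length. Here $k\ge2$, and $k=\infty$ allows any finite number. The potential outcomes and the curve are
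$$Y(t)=\mathbf 1\{t\in R\},\qquad \mu(t)=P(t\in R).$$
Left and right endpoints of windows that are interior to $\mathcal T$ are *lower* and *upper boundaries*. The components of $\mathcal T\setminus R$ are *gaps*. A gap is *inner* if it lies between two windows.

**Counterfactual recourse.** Lowering the dose by $s$ costs $s$, and raising it by $s$ costs $Ks$. The ratio $K$ satisfies $|\log K|\le\kappa$ for a given $\kappa\in[0,1]$. It may depend on $R$ and is not recorded. In an inner gap $(a,b)$, recourse points to $a$ from doses below the *split point* $m$, and to $b$ from doses above it, where
$$m-a=K(b-m). \tag{1}$$
The case $\kappa=0$ describes every cost that is strictly increasing in the size of the change and indifferent to its direction.

**Data and explanations.** The dose $T$ is independent of $(R,K)$ and has a known density $q$. For each of $n$ independent units we observe $T$ and $Y=Y(T)$. If $Y=0$ and $R\neq\emptyset$, we also observe the cheapest successful dose $\tilde T$. If $R=\emptyset$, the recourse is confounder-side, as in [1], and we use only that fact.

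**Assumptions.**

- **(L) Bounded boundary intensity.** The expected number of lower boundaries in any Borel set $A$ is at most $L|A|$. The same holds for upper boundaries. In particular, $\mu$ is $L$-Lipschitz.
- **(Q$_\beta$) Degree of overlap.** For some $\beta\ge0$ and $q_\pm>0$, we have $q_-|t|^\beta\le q(t)\le q_+|t|^\beta$ near $0$. Ordinary overlap is $\beta=0$.

**Goal.** We study the minimax risk
$$\mathcal E_n(\kappa)=\inf_{\hat\mu}\ \sup\ \mathbb E\big(\hat\mu-\mu(0)\big)^2,$$
where the supremum is over all laws of $(R,K)$ that satisfy (L) and $|\log K|\le\kappa$. Unless stated otherwise, constants $c,C$ and those in $\asymp$ do not depend on $n$, $\kappa$ or $k$. The sample size is always sufficiently large.

**Two benchmarks.** With one window, the weights in Proposition 3 of [1] are bounded whenever $0<P(T<0)<1$. The risk is then $O(1/n)$ for any costs.

Without recourse, one can average $YW(T/h)/(hq(T))$. Take a bounded kernel $W$, supported on $1/2\le|x|\le1$, that reproduces polynomials of degree less than $\alpha$. If $\mu$ is Hölder of order $\alpha$, the bias is $O(h^\alpha)$ and the variance is $O(n^{-1}h^{-1-\beta})$. This gives the usual regression rate [4],
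$$n^{-2\alpha/(2\alpha+1+\beta)}. \tag{2}$$
Under (L), it applies with $\alpha=1$.

**Cutoffs.** Fix a smooth nondecreasing $S$ that equals $0$ on $(-\infty,-1]$, $1/2$ on $[-1/2,1/2]$, and $1$ on $[1,\infty)$. Fix a smooth $\chi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1/2]$ and $0$ on $[1,\infty)$.

## 3 Identification Fails with Two Windows

The positivity condition for several windows is not written out in [1]. We read it as their (B1′) applied to every boundary: there is dose mass below each lower boundary and above each upper boundary.

**Proposition 1 (Recourse positivity does not suffice).** *Suppose $q$ vanishes on $(-5\ell,5\ell)\subset\mathcal T$ and has mass on both sides. There are two populations with identical recourse data, including boundary labels, for which $\mu(0)$ equals $0$ and $1$ respectively. In both, every unit has exactly two windows, all boundaries are interior and continuously distributed, and the positivity condition above holds. Moreover, $\mathcal E_n(\kappa)\ge\min(1,L\ell)^2/4$ for all $n$ and $\kappa$.*

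*Proof.* Let $V$ be uniform on $(0,\ell)$, let $K=1$, and take
$$R^{(0)}=V+\big([-4\ell,-3\ell]\cup[2\ell,3\ell]\big),\qquad R^{(1)}=V+\big([-4\ell,\ell]\cup[2\ell,3\ell]\big).$$
Every unit fails. In both populations, units with $T<0$ are sent to the first boundary $V-4\ell$, and units with $T>0$ are sent to the last boundary $V+3\ell$. Yet $0\notin R^{(0)}$ and $0\in R^{(1)}$.

The boundary intensities are at most $1/\ell$. Give each population weight $\min(1,L\ell)$ and assign the remaining mass to always-responders. The two mixtures satisfy (L), have the same data, and differ at $0$ by $\min(1,L\ell)$. □

The difficulty lies in the selection kernel. The upper boundary $a$ of an inner gap is revealed with probability $P(a<T<m)$, which depends on the next boundary. The single-window kernel $P(T>a)$ is therefore incorrect even under full overlap.

## 4 Learning from Recourse Data

Assume (Q$_\beta$) from now on. Fix a small $w_0>0$ such that $[-w_0,w_0]$ is interior to $\mathcal T$ and (Q$_\beta$) holds on it.

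**From gaps to paths.** For a treatment-side recourse, put
$$\rho=|T-\tilde T|,\qquad \sigma=\operatorname{sign}(T-\tilde T).$$
For a never-responder, put $(\rho,\sigma)=(1,0)$. As the dose $x$ crosses an inner gap $(a,b)$, the point $(x,\rho)$ rises from $(a,0)$ with slope $1$ and descends to $(b,0)$ with slope $-1$. When $K=1$, the two pieces meet and form a tent. Seen from the origin, the tent subtends a net angle $\pi$ if $0\in(a,b)$ and a net angle $0$ otherwise. One observation gives a point on this path and the slope there, which suffices to estimate a line integral.

**The pseudo-outcome.** Call a $C^1$ function $\Theta$ on $\mathbb R\times[0,\infty)$ a *potential* if it equals $0$ for $x\le-w_0$, equals $1$ for $x\ge w_0$, and does not depend on $\rho$ for $\rho\ge1$. Define
$$\tilde y=1-(1-Y)\,\frac{(\Theta_x+\sigma\Theta_\rho)(T,\rho)}{q(T)}, \tag{3}$$
with $0/0=0$. Our estimators are sample means of (3).

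**Lemma 1 (Bias and variance).** *For every potential and every law in the model,*
$$|\mathbb E\tilde y-\mu(0)|\le 2L\int\big|\Theta(x,0)-\mathbf 1\{x>0\}\big|\,dx+\mathbb E\sum_{\text{inner gaps}}\big|\Theta(m,m-a)-\Theta(m,b-m)\big|, \tag{4}$$
$$\operatorname{Var}\tilde y\le 2L\int_0^1\!\!\int\frac{|\nabla\Theta|^2}{q(x)}\,dx\,d\rho+\int\frac{\Theta_x(x,1)^2}{q(x)}\,dx. \tag{5}$$

*Proof.* Given $(R,K)$, the mean of $1-\tilde y$ is the integral over $\mathcal T\setminus R$ of the derivative of $x\mapsto\Theta(x,\rho(x))$, taken away from split points. An inner gap contributes
$$\Theta(b,0)-\Theta(a,0)+\Theta(m,m-a)-\Theta(m,b-m).$$
A gap that reaches an end of $\mathcal T$ has no split point, and $\Theta$ is $0$ at the left end and $1$ at the right end.

If we omit the split terms and replace $\Theta(p,0)$ by $\mathbf 1\{p>0\}$ at each boundary $p$, the contributions sum to $\mathbf 1\{0\notin R\}$ almost surely. Bounding the replacement error by (L) gives (4).

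For (5), we bound $\mathbb E(1-\tilde y)^2$. Each dose with $\sigma=1$ has the form $a+\rho$, where $a$ is an upper boundary and $0<\rho<1$. By (L), these doses contribute at most $L\iint(\Theta_x+\Theta_\rho)^2/q$. Doses with $\sigma=-1$ contribute at most $L\iint(\Theta_x-\Theta_\rho)^2/q$. The two bounds sum to the first term of (5), and never-responders give the second. □

The angle function $\Theta=\frac12+\frac1\pi\arctan(x/\rho)$ turns the numerator in (3) into
$$\frac{\sigma\,(t_0-\tilde T)}{\pi\big[(T-t_0)^2+(T-\tilde T)^2\big]}. \tag{6}$$
Theorem 1 uses a smoothed and localized version of this expression.

## 5 Populations That Are Hard to Distinguish

**Units with one gap.** All remaining lower bounds use always-responders together with units of *type* $(m,u,v)$, meaning
$$R=\mathcal T\setminus(m-u,\,m+v),\qquad K=u/v.$$
Such a unit has two windows and split point $m$. A measure $\Pi$ on types, of mass at most one, defines a population in which the remaining units always respond. Boundary labels add no information here, because $\sigma$ determines them.

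Let $f^+_\Pi$ be the density of the image of $\mathbf 1\{0<\rho<u\}\,d\Pi\,d\rho$ under the map to $(m-u+\rho,\rho)$. Let $f^-_\Pi$ be the density of the image of $\mathbf 1\{0<\rho<v\}\,d\Pi\,d\rho$ under the map to $(m+v-\rho,\rho)$. Failures with $\sigma=\pm1$ have density $q(x)f^\pm_\Pi(x,\rho)$. Successes have density $q(x)\mu(x)$, where
$$1-\mu(x)=\int\big(f^+_\Pi+f^-_\Pi\big)(x,\rho)\,d\rho. \tag{7}$$
The densities $f^\pm$ are linear in $\Pi$, so they are also defined for signed measures.

**A background of long gaps.** Fix $0<L'<L$ and $r>0$ with $12r\le w_0$ and $20rL\le1/4$. Let $\Pi_0$ have $u=v=2r$, and let $m$ have density $L'\chi(|m|/(10r))$. Its mass is at most $1/4$, and its boundary intensities are at most $L'$. On the box $\mathcal B=[-2r,2r]\times(0,2r)$, we have $f^\pm_{\Pi_0}=L'$.

We use the van Trees inequality [5] in the following form. Suppose a regular family indexed by $\tau\in[-1,1]$ has Fisher information at most $I$ per observation. If the target is affine in $\tau$ with slope $\pm\Delta$, the minimax squared error is at least $\Delta^2/(nI+\pi^2)$. This is the bound for the prior density $\cos^2(\pi\tau/2)$.

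**Lemma 2 (Perturbation bound).** *Let $\nu$ be a signed measure on types, with $f^\pm_\nu$ vanishing outside $\mathcal B$. Suppose $|\nu|\le\Pi_1$, where $\Pi_1$ is carried by types with $|\log(u/v)|\le\kappa$ and gaps inside $[-2r,2r]$. Suppose also that $\Pi_1$ has mass at most $1/8$ and boundary intensities at most $(L-L')/2$. Put*
$$\Delta=\int(f^+_\nu+f^-_\nu)(0,\rho)\,d\rho,\qquad \mathcal I=\iint q(x)\big[(f^+_\nu)^2+(f^-_\nu)^2\big]\,dx\,d\rho.$$
*Then*
$$\mathcal E_n(\kappa)\ge\frac{\Delta^2}{n(1/L'+8r)\,\mathcal I+\pi^2}. \tag{8}$$

*Proof.* For $|\tau|\le1$, the measure $\Pi_0+\Pi_1+\tau\nu$ is nonnegative, satisfies (L), and has mass at most $1/2$. By (7), $\mu(0)$ is affine in $\tau$ with slope $-\Delta$.

The data density is also affine in $\tau$. Failure densities are at least $qL'$ on $\mathcal B$ and do not vary elsewhere, so they contribute at most $\mathcal I/L'$ to the Fisher information. The success density is at least $q/2$. By (7) and Cauchy–Schwarz, it contributes at most
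$$2\int q(x)\Big(\int_0^{2r}(f_\nu^++f_\nu^-)\,d\rho\Big)^2dx\le8r\,\mathcal I.$$
The van Trees inequality gives (8). □

**Symmetric perturbations.** Write $z=(x,\rho)$. Let $D$ be smooth on the closed upper half-plane and supported in $|z|\le r$. Give the types $(m,u,u)$ the signed density $\lambda(m,u)$, where
$$\lambda=\tfrac12(D_{\rho\rho}-D_{xx}). \tag{9}$$
For this measure $\nu$, we have $f_\nu^\pm(x,\rho)=\int_0^\infty\lambda(x\pm s,\rho+s)\,ds$. Since $\lambda=-(\partial_\rho\pm\partial_x)\frac12(\pm D_x-D_\rho)$,
$$f^\pm_\nu=\tfrac12(\pm D_x-D_\rho),\qquad \Delta=D(0,0),\qquad \mathcal I=\tfrac12\iint q\,|\nabla D|^2. \tag{10}$$
The boundary intensities of $|\nu|$ at $p$ are $\int_0^\infty|\lambda(p\pm u,u)|\,du$. Thus the variance (5) and the information (10) are both Dirichlet energies, with reciprocal weights.

## 6 Minimax Risk

### 6.1 Nearest-dose recourse

**Theorem 1 (Exact risk under overlap).** *If $q$ is continuous and positive at $0$, then for every $k\ge2$,*
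$$\mathcal E_n(0)=(1+o(1))\,\frac{L}{\pi q(0)}\,\frac{\log n}{n}.$$

*Proof.* **Upper bound.** Take $h=n^{-1/2}/\log n$ and
$$\Theta(z)=\chi\Big(\frac{|z|}{w_0}\Big)\Big[\frac12+\frac1\pi\arctan\frac{x}{\rho+h}\Big]+\Big[1-\chi\Big(\frac{|z|}{w_0}\Big)\Big]S\Big(\frac{2x}{w_0}\Big).$$
The split terms in (4) vanish because $K=1$. The function $|\Theta(x,0)-\mathbf 1\{x>0\}|$ is at most $\min(1,h/|x|)$ and vanishes for $|x|\ge w_0$. The bias is therefore $O(h\log(1/h))=O(n^{-1/2})$.

Fix $0<s\le w_0/2$. On $|z|\le s$,
$$|\nabla\Theta|^2=\frac{1}{\pi^2\,[x^2+(\rho+h)^2]},$$
whose integral over this half-disc is at most $\pi^{-1}\log(1/h)$. Elsewhere the gradient is bounded uniformly in $h$. By (5),
$$\operatorname{Var}\tilde y\le\frac{2L\log(1/h)}{\pi\inf_{|x|\le s}q(x)}+O_s(1).$$
Use $\log(1/h)\sim\frac12\log n$, and then let $s\downarrow0$.

**Lower bound.** Take $h=\varepsilon=n^{-1/2}\log n$ and $\Lambda=\log(r/h)\sim\frac12\log n$. Choose a smooth $\gamma$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$, with $\int\gamma'^2\le1+r$. Apply (9) to
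$$D(z)=\varepsilon\,\gamma\big(\Lambda^{-1}\log(r/|z|)\big).$$
Then $\lambda$ is supported on $h\le|z|\le r$, where $|\lambda|\le C\varepsilon/(\Lambda|z|^2)$. Hence $|\nu|$ has mass $O(\varepsilon)$ and boundary intensities $O(\varepsilon/(\Lambda h))$. Both tend to zero, so Lemma 2 applies with $\Pi_1=|\nu|$.

Put $q_r=\sup_{|x|\le r}q(x)$. In polar coordinates, (10) gives
$$\Delta=\varepsilon,\qquad \mathcal I\le\frac{\pi(1+r)\,q_r\,\varepsilon^2}{2\Lambda}.$$
Since $n\varepsilon^2/\Lambda\to\infty$, (8) yields
$$\liminf_{n\to\infty}\frac{n\,\mathcal E_n(0)}{\log n}\ge\frac{1}{\pi(1+r)\,q_r\,(1/L'+8r)}.$$
Let $r\downarrow0$ and $L'\uparrow L$. □

The leading risk is the same for two windows as for arbitrarily many.

### 6.2 Unrecorded costs and weak overlap

Put $e_n=(\log n)/n$ if $\beta=0$, and $e_n=n^{-2/(2+\beta)}$ if $\beta>0$.

**Theorem 2 (Joint rate).** *Under (Q$_\beta$), for every $k\ge2$ and uniformly in $\kappa\in[0,1]$,*
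$$\mathcal E_n(\kappa)\ \asymp\ e_n+n^{-\frac{2}{3+\beta}}\left(\frac{\kappa}{\log(e+n\kappa^2)}\right)^{\frac{2+2\beta}{3+\beta}}. \tag{11}$$
*In particular, for $\beta=0$ and any fixed $\kappa>0$, the risk is of order $(n\log n)^{-2/3}$.*

*Proof.* Write $N=n\kappa^2\le n$, and let $N_0$ be a large constant. If $N\le N_0$, set $w=w_0$. The second term of (11) is then $O(1/n)$. If $N>N_0$, define $w$ by
$$w^{3+\beta}=(\log N)^2/N.$$
In both cases, $n^{-1/(3+\beta)}\le w\le w_0$. Put $\Lambda=\log(1/w)$. When $N>N_0$, we have $\Lambda\asymp\log N$ and
$$\frac{1}{nw^{1+\beta}}\ \asymp\ \frac{\kappa^2w^2}{\Lambda^2}\ \asymp\ \text{the second term of (11)}. \tag{12}$$

**Step 1: upper bound.** We spread the dependence of $\Theta$ on $\rho$ over many scales, so that a bounded change in $\log\rho$ has little effect. Let
$$\eta=\frac1{2+2\beta},\qquad \bar\rho=w^{1+\eta},\qquad h=n^{-1/(2+\beta)}.$$
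Since $\eta\le1/(2+\beta)$, we have $h\le\bar\rho$. For small $w_0$, we also have $2\bar\rho\le w$. Define
$$\theta(\rho)=S\Big(3+\frac{2\log(\rho/w)}{\eta\Lambda}\Big),\qquad \Theta(x,\rho)=(1-\theta(\rho))\,S\Big(\frac{x}{\rho+h}\Big)+\theta(\rho)\,S\Big(\frac xw\Big). \tag{13}$$
Here $\theta=0$ for $\rho\le w^{1+2\eta}$, $\theta=1$ for $\rho\ge\bar\rho$, and $|\rho\theta'|\le C/\Lambda$. Thus $\Theta$ is a potential, and
$$|\rho\,\Theta_\rho|\le C\big(\Lambda^{-1}\mathbf 1\{|x|\le w\}+\mathbf 1\{|x|\le2\bar\rho\}\big)\,\mathbf 1\{\rho\le\bar\rho\}.$$

By (1), the logarithms of $m-a$ and $b-m$ differ by at most $\kappa\le1$. A split term in (4) therefore vanishes unless $m-a\le3\bar\rho$, and it is at most
$$C\kappa\big(\Lambda^{-1}\mathbf 1\{|a|\le3w\}+\mathbf 1\{|a|\le5\bar\rho\}\big).$$
By (L) and $w^\eta\Lambda\le C$, the total bias is at most $C(h+\kappa w/\Lambda)$.

For the variance, split $\nabla\Theta$ into three terms.

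- Differentiating $S(x/(\rho+h))$ gives a term of size $O(1/(\rho+h))$, supported on $(\rho+h)/2\le|x|\le\rho+h$. It contributes at most $C\int_0^1(\rho+h)^{-1-\beta}d\rho\le Cne_n$ to (5).
- Differentiating $S(x/w)$ gives a term of size $O(1/w)$, supported on $w/2\le|x|\le w$. It contributes at most $Cw^{-1-\beta}$. The same bound covers never-responders.
- Differentiating $\theta$ gives a term of size $O(1/\rho)$, supported on $\rho\ge w^{1+2\eta}$ and $\rho/2\le|x|\le w$. The lower limit on $|x|$ holds because both copies of $S$ equal $1/2$ below it. This term contributes at most $Cw\int_{w^{1+2\eta}}^\infty\rho^{-2-\beta}d\rho\le Cw^{-1-\beta}$.

Since $h^2\le e_n$, the risk is at most
$$C\Big(e_n+\frac{1}{nw^{1+\beta}}+\frac{\kappa^2w^2}{\Lambda^2}\Big).$$
For $N\le N_0$ this is $O(e_n)$. Otherwise (12) applies.

**Step 2: the lower bound $e_n$.** Fix $L'=L/2$ and an admissible $r$. For $\beta=0$, the construction in Theorem 1 uses only an upper bound on $q$, and it gives $\mathcal E_n(\kappa)\ge c(\log n)/n$.

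For $\beta>0$, apply (9) to $D=c_0h\,\chi(|z|/h)$, with $h=n^{-1/(2+\beta)}$. The measure $|\nu|$ has boundary intensities at most $Cc_0$ and mass $O(h)$, so Lemma 2 applies for small $c_0$. Here $\Delta=c_0h$ and $\mathcal I\le Ch^{2+\beta}=C/n$. Hence $\mathcal E_n(\kappa)\ge ch^2=ce_n$.

**Step 3: the lower bound from unrecorded costs.** We may assume $N>N_0$, with $N_0$ large enough that $w<r/2$. We build a ladder of gaps with a common split point and change how their halves are paired. Only the two ends of the ladder will affect the data.

Choose a smooth $\varphi$ supported in $[-1,1]$, with $\varphi(0)=1$ and $\int x^j\varphi(x)\,dx=0$ for all integers $0\le j\le\beta+1$. For $\varepsilon>0$, put
$$\Phi(x)=\varepsilon\varphi(x/w),\qquad \psi=\Phi'.$$
Let $g$ be a smooth probability density supported in $[r/2,r]$. Set $J=\lceil2\Lambda/\kappa\rceil$ and $u_j=ue^{-j\kappa}$, so that $u_J\le w^2$ whenever $u\le r$. Writing $[m,u,v]$ for the point mass at a type, define
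$$\nu=\iint\psi(m)\,g(u)\sum_{j=0}^{J-1}\Big([m,u_j,u_j]-[m,u_j,u_{j+1}]\Big)\,dm\,du. \tag{14}$$
Every cost ratio in (14) is $1$ or $e^\kappa$.

Obtain $\Pi_1$ from (14) by changing the minus sign to a plus and replacing $\psi(m)$ with $\|\psi\|_\infty\chi(|m|/r)$. Then $|\nu|\le\Pi_1$. The mass and boundary intensities of $\Pi_1$ are at most $CJ\varepsilon/w$. Lemma 2 therefore applies whenever
$$J\varepsilon/w\le c_1, \tag{15}$$
for a small constant $c_1$.

In each summand of (14) the left halves agree, so $f^+_\nu=0$. The right halves telescope:
$$f^-_\nu=F_0-F_J,\qquad F_j(x,\rho)=\int g(u)\,\mathbf 1\{u_j>\rho\}\,\psi(x+\rho-u_j)\,du.$$
Both $F_0$ and $F_J$ vanish outside $\mathcal B$.

The short end $F_J$ has size $O(\varepsilon/w)$ and is supported on $|x|\le2w$, $\rho\le w^2$. For the long end, integration by parts gives
$$F_0(x,\rho)=g(\rho)\Phi(x)+\int_0^\infty g'(\rho+s)\,\Phi(x-s)\,ds.$$
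This vanishes for $x<-w$ and is $O(\varepsilon)$ for $|x|\le w$. For $x>w$, the integral covers the whole support of $\Phi$. Taylor expansion of $g'$ and the vanishing moments then give $F_0=O(\varepsilon w^{1+\beta})$. Using $q(x)\le q_+|x|^\beta$, we obtain
$$\mathcal I\le C\varepsilon^2w^{1+\beta}. \tag{16}$$

Integrating in $\rho$ gives
$$\int f^-_\nu(\cdot,\rho)\,d\rho=\Phi-g*\Phi-G*\psi,\qquad G(s)=\mathbf 1\{s>0\}\int g(u)\,\mathbf 1\{u_J>s\}\,du, \tag{17}$$
where $\|G\|_1\le w^2$. Since $w<r/2$, we have $(g*\Phi)(0)=0$. Hence
$$\Delta=\varepsilon\,(1+O(w))\ge\varepsilon/2. \tag{18}$$

Finally, $J\le3\Lambda/\kappa$, so $\varepsilon=c_1\kappa w/(3\Lambda)$ satisfies (15). By (12) and (16), $n\mathcal I\le C$. Lemma 2 and (18) give $\mathcal E_n(\kappa)\ge c\kappa^2w^2/\Lambda^2$, which is the required term. □

**Recording the cost ratio removes the second term.** Suppose $K$ is observed. In (3), replace $\rho$ by the cost of the recourse, and replace $\sigma$ by the slope of that cost, which is $1$ or $-K$. The cost is continuous across each split point, so the split terms in (4) vanish.

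For (13) with $w=w_0$, we have $|\nabla\Theta|^2/q\le C(|x|+\rho+h)^{-2-\beta}$ at all attainable costs. A boundary $p$ then contributes at most $C(|p|+h)^{-1-\beta}$ to the second moment. By (L), the risk is $O(e_n)$ for every $\kappa\le1$.

### 6.3 Smoother curves

**Theorem 3 (No gain in rate).** *Assume (Q$_\beta$). Fix $k\ge2$, $\kappa\in(0,1]$, $\alpha>1$ and $H>0$. Restrict the model to curves $\mu$ whose Hölder seminorm of order $\alpha$ is at most $H$. The minimax risk with recourse data is then of order*
$$n^{-2\alpha/(2\alpha+1+\beta)},$$
*which outcomes alone attain. The constants may depend on $\kappa$, $\alpha$ and $H$.*

*Proof.* The upper bound is (2). For the lower bound, use (14) with
$$w=n^{-1/(2\alpha+1+\beta)},\qquad \varepsilon=c_2w^\alpha,\qquad J=\lceil2\log(1/w)/\kappa\rceil.$$
Since $\alpha>1$, we have $J\varepsilon/w\to0$, so (15) holds. We check that the family in Lemma 2 stays in the Hölder class. By (7), its function $1-\mu$ has three parts.

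- The part from $\Pi_0$ is $L'$ times a fixed smooth function. Choose $L'$ so that its seminorm is at most $H/3$.
- The part from $\Pi_1$ is $\|\psi\|_\infty$ times a sum of $2J$ convolutions of $\chi(|\cdot|/r)$ with kernels of $L^1$ norm at most $2r$. Its seminorm is $O(J\varepsilon/w)=o(1)$.
- The part from $\tau\nu$ is $\tau$ times (17). Its seminorm is at most $C\varepsilon(w^{-\alpha}+w^2w^{-1-\alpha})\le Cc_2$, which is at most $H/3$ for small $c_2$.

By (16), $n\mathcal I\le C$. Equations (8) and (18) give a risk of at least $c\varepsilon^2$. □

With nearest-dose recourse under overlap, Theorem 1 still gives $O((\log n)/n)$ on these classes. Any fixed amount of unrecorded cost variation therefore changes a nearly parametric problem into one with the ordinary regression rate.

## 7 Related Work

**Dose-response estimation without positivity.** The closest work is [1], which supplies the observation model and the idea of turning recourse into a pseudo-outcome. It proves identification for a threshold and for one window, and gives no minimax bounds. Those propositions are unaffected by our results. Proposition 1 concerns only its subsequent discussion of several windows. Zhang, Chen and Giessing [6] avoid positivity through structural restrictions on the outcome regression.

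**Learning from counterfactual explanations.** Dissanayake and Dutta [7] and Otto et al. [8] reconstruct one fixed classifier from counterfactual queries. In our setting, every unit has its own success region and is observed once. Uncertain personal costs have been studied in the generation of recourse [9]. Theorem 2 measures their effect on inference from recourse.

**Incomplete observations.** Nearest-point distances are classical data in spatial statistics, usually under stationarity [10]. The squared-error rate $(\log n)/n$ also arises in Wicksell's problem, where the efficient constant is known [11, 12]. The rate $(n\log n)^{-2/3}$ arises in interval censoring with two inspection times that may be close together [13, 14]. These are different experiments, and our proofs do not use their results.

**Proof techniques.** Matching a linear estimator against a hardest one-dimensional subfamily follows Donoho and Liu [15], and our lower bounds use the van Trees inequality as developed by Gill and Levit [5]. The angle function and the logarithmic cutoff are standard in planar potential theory. To our knowledge, their application to recourse through (3) and (9), and the ladder (14), are new.

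## 8 Conclusion

With one success window, recourse replaces overlap, and the cost function is irrelevant. With two, recourse no longer identifies the curve inside a hole in the dose support. Under overlap it still gives a nearly parametric rate if costs are symmetric or their ratios are recorded. If the ratios vary with the unit and are unrecorded, the worst-case gain over outcomes alone is logarithmic for Lipschitz curves and a constant factor for smoother ones.

## 9 Discussion

### 9.1 Limitations

**The estimators use the assignment density.** The upper bounds treat $q$ as known, and the estimator in Theorem 2 is tuned using $\beta$ and $\kappa$. The lower bounds remain valid when these are unknown. All results concern squared error at a single dose and covariate level. They are asymptotic, and we report no experiments.

**Costs may depend on the success region.** The construction (14) uses this dependence. Theorems 2 and 3 do not determine the rate when $K$ is independent of $R$, or when all units share one unknown asymmetric cost.

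### 9.2 Future work

The bound for recorded costs suggests that an elicitation protocol should ask how the explainer trades an increase in dose against a decrease. It remains open how much of the benefit survives when this answer is collected for only a small subsample.

## References

[1] A. Marchese, J. Berrevoets, N. Martin and S. Verboven. Estimating continuous treatment effects with recourse data. *NeurIPS*, 2026.

[2] D. Lynden-Bell. A method of allowing for known observational selection in small samples applied to 3CR quasars. *Monthly Notices of the Royal Astronomical Society*, 155:95–118, 1971.

[3] M. Woodroofe. Estimating a distribution function with truncated data. *Annals of Statistics*, 13:163–177, 1985.

[4] S. Gaïffas. Convergence rates for pointwise curve estimation with a degenerate design. *Mathematical Methods of Statistics*, 14, 2005.

[5] R. D. Gill and B. Y. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1:59–79, 1995.

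[6] Y. Zhang, Y.-C. Chen and A. Giessing. Nonparametric inference on dose-response curves without the positivity condition. arXiv:2405.09003, 2024.

[7] P. Dissanayake and S. Dutta. Model reconstruction using counterfactual explanations: a perspective from polytope theory. arXiv:2405.05369, 2024.

[8] D. Otto, J. Kurtz, D. den Hertog and I. Birbil. Linear model extraction via factual and counterfactual queries. arXiv:2602.09748, 2026.

[9] P. Yadav, P. Hase and M. Bansal. Low-cost algorithmic recourse for users with uncertain cost functions. arXiv:2111.01235, 2021.

[10] A. Baddeley and R. D. Gill. Kaplan–Meier estimators of distance distributions for spatial point processes. *Annals of Statistics*, 25, 1997.

[11] P. Groeneboom and G. Jongbloed. Isotonic estimation and rates of convergence in Wicksell's problem. *Annals of Statistics*, 23, 1995.

[12] G. K. Golubev and B. Y. Levit. Asymptotically efficient estimation in the Wicksell problem. *Annals of Statistics*, 26, 1998.

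[13] P. Groeneboom and J. A. Wellner. *Information Bounds and Nonparametric Maximum Likelihood Estimation*. Birkhäuser, 1992.

[14] L. Birgé. Interval censoring: a nonasymptotic point of view. *Mathematical Methods of Statistics*, 8, 1999.

[15] D. L. Donoho and R. C. Liu. Geometrizing rates of convergence, III. *Annals of Statistics*, 19, 1991.
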